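\documentclass[12pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\1{\mathbf{1}}
\def\ii{\mathrm{i}}
\def\V{\tilde{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Perron Rank is a power series around HodgeRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Tran showed that the $k$-th root of the principal eigenvector of the $k$-th Hadamard power of a positive matrix tends to the row geometric mean as $k\to0$. We consider the class of positive matrices, of all sizes, whose log-entries lie in an interval of length $L$. We find the largest domain of complex $k$ around $0$ on which the logarithm of this vector is holomorphic for the whole class. This gives an expansion to all orders, converging for $|k|<\rho/L$, where $\rho\approx1.2946$ is optimal for the class. We also compute the exact worst-case error in Tran's limit for every $k>0$. For pairwise comparison matrices we find the worst-case error exactly in terms of the projective diameter, and to leading order in terms of a small triad inconsistency.
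\end{abstract}
\maketitle

Let $X$ be an elementwise positive $n\times n$ matrix, $v(X)$ its principal eigenvector and $h(X)$ its vector of row geometric means. Put $A=[\log X_{ij}]$, and write $X^{(k)}=[\exp(kA_{ij})]$ for the Hadamard powers of $X$. We work with the logarithmic scores
\[
\V_k(A)=\frac1k\log v(X^{(k)}),\qquad H_0(A)=\log h(X)=\frac1nA\1,
\]
where $\1$ is the all-one vector. Scores are taken modulo multiples of $\1$ and measured by $\|u\|=\max_{i,j}|u_i-u_j|$, which is Hilbert's projective metric in logarithmic coordinates. Tran \cite[Theorem 1]{tran} proved that $\V_k(A)\to H_0(A)$ as $k\to0$ for each fixed $A$.

Our main theorem extends this limit to an expansion that is uniform in $n$, and determines how far in the complex plane it can be continued. The scale of $k$ is set by the \emph{width} $\omega(A)$. This is the smallest length of an interval containing all entries of $[A_{ij}-s_i+s_j]$, minimized over $s\in\R^n$. In particular $\omega(A)\le\log(\max X_{ij}/\min X_{ij})$. Let $\Omega$ be the set of $z=x+\ii y$ with $|y|<\pi/2$ and
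\begin{equation}\label{eqn:omega}
e^{(2-u)|x|}\sin^2(uy)<4\cos y\,\cos((1-u)y)\qquad\text{for all }u\in[0,1].
\end{equation}
It is a star-shaped open neighborhood of the real axis. Using the principal logarithm, define
\[
\rho=\min_{t>0}\,|\log(t^2+2\ii t)|\approx1.2946.
\]

\begin{thm}\label{thm:main}
Let $L>0$, and let $A$ be a real square matrix of any size with $\omega(A)\le L$.
\begin{itemize}
\item[(a)] The map $k\mapsto\V_k(A)$ extends holomorphically to $\{k:kL\in\Omega\}$, and its value at $0$ is $H_0(A)$. On this domain $X^{(k)}$ has a unique eigenvalue of largest modulus. It is simple, with eigenvector $\exp(k\V_k(A))$.
\item[(b)] For $|k|<\rho/L$,
\[
\V_k(A)=H_0(A)+\sum_{m\ge1}k^mH_m(A),
\]
where the vectors $H_m(A)$ are real and $\|H_m(A)\|\le2(L/\rho)^{m+1}$ for all $m\ge1$.
\item[(c)] Neither $\Omega$ nor $\rho$ can be enlarged. If $U\subset\C$ is a connected open set with $0\in U\not\subset\Omega$, then there is a matrix $B$ with entries in $[0,1]$ such that the germ of $\V_k(B)$ at $0$ has no holomorphic extension to $U$. This applies to every disc $|k|<\rho'$ with $\rho'>\rho$.
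\end{itemize}
\end{thm}

Thus the terms of order less than $N\ge1$ approximate $\V_k(A)$ to within $\frac{2L}{\rho}\frac{\theta^N}{1-\theta}$ whenever $\theta=|k|L/\rho<1$, whatever the size of $A$. The coefficients can be read off recursively from the eigenvector equation. For instance, $H_1(A)_i$ is half the variance of the $n$ numbers $A_{ij}+H_0(A)_j$. The radius is nearly attained by a small example: the $13\times13$ matrix with a leading $9\times9$ block of ones and zeros elsewhere has radius of convergence at most $|\log(\frac49+\frac43\ii)|\approx1.2946$.

For a fixed matrix, analyticity in some neighborhood of $k=0$ is classical \cite{kato}, and Tran's proof gives a linear approximation with a remainder in the Euclidean norm. Conditions for a spectral gap that do not involve $n$ come from the complex cones of Rugh \cite{rugh}, and we use the explicit criterion of Dubois \cite{dubois}. That criterion is a sufficient condition. We determine the values of $k$ for which it holds over the whole class, and we show that branch points of Perron vectors accumulate at every boundary point of this set.

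In pairwise ranking, $X_{ij}=1/X_{ji}$ records how strongly item $i$ is preferred to item $j$, so $A$ is skew-symmetric. Then $v(X)$ is \emph{Perron Rank} \cite{saaty}, $h(X)$ is \emph{HodgeRank} \cite{crawford,jiang}, and $\V_k$ is the \emph{Perron family} of \cite{tran}. Two other ranking methods live in the same holomorphic family. Negative $k$ gives the inverse left eigenvector. Imaginary $k$ gives the Hermitian eigenvector on which angular embedding \cite{yu} and Sync-Rank \cite{cucuringu} are based.

\begin{cor}\label{cor:even}
Let $A$ be skew-symmetric with $\omega(A)\le L$, and let $0<\theta=kL/\rho<1$. Let $v,w$ be the right and left principal eigenvectors of $X^{(k)}$, and let $\zeta$ be an eigenvector of $X^{(\ii k)}$ for its largest eigenvalue. Then both
\[
\frac1{2k}\log(v/w)\qquad\text{and}\qquad\frac1k\arg\zeta
\]
lie within $\frac{2L}{\rho}\frac{\theta^2}{1-\theta^2}$ of $H_0(A)$. Here the argument is continued from $k=0$.
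\end{cor}

So both methods approach HodgeRank at a quadratic rate. For the first, this gives a quantitative reason why the row geometric mean stays close to the mean of the right and inverse left eigenvectors in the simulations of Csat\'o \cite{csato}.

The series is guaranteed to converge only for small $k$, while the user of a ranking method may choose any $k>0$. Our second theorem gives the exact worst-case error on this whole half-line. For $t>0$ put
\[
\sigma(t)=\max_{0\le p\le1}\big\{\log(1-p+pe^t)-pt\big\}=\log\frac{e^t-1}{t}-1+\frac{t}{e^t-1}.
\]
This is the logarithm of Specht's ratio \cite{specht}. It satisfies $\sigma(t)<t$, and $\sigma(t)\le t^2/8$ by Hoeffding's lemma \cite{hoeffding}. Let
\[
\Delta(A)=\max_{i,j,l,m}(A_{ij}-A_{lj}+A_{lm}-A_{im})
\]
be Birkhoff's projective diameter of $X$ \cite{birkhoff}. For skew-symmetric $A$ it is the largest sum of comparisons around a closed walk of length four.

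\begin{thm}\label{thm:exact}
Let $k,t>0$. With suprema taken over matrices of all sizes,
\begin{align}
\sup_{\omega(A)\le t}\|\V_k(A)-H_0(A)\|&=\frac{\sigma(2kt)}k\le\frac{kt^2}2,\label{eqn:general}\\
\sup_{A=-A^T,\ \Delta(A)\le t}\|\V_k(A)-H_0(A)\|&=\frac{\sigma(kt)}k\le\frac{kt^2}8.\label{eqn:skew}
\end{align}
\end{thm}

In decision making, inconsistency is more often measured on triples. For skew-symmetric $A$ let $\tau(A)=\max_{i,j,l}|A_{ij}+A_{jl}+A_{li}|$, so that $1-e^{-\tau(A)}$ is Koczkodaj's index \cite{koczkodaj}. Define
\[
G(t)=\sup\{\|\V_1(A)-H_0(A)\|:\ A=-A^T,\ \tau(A)\le t\},
\]
again over all sizes. By scaling, the worst-case error of $\V_k$ is $G(kt)/k$. The first-order agreement of the two methods near consistency goes back to \cite{dejong,genest}. The best explicit bound that we know is $G(t)\le2t$, due to Ku{\l}akowski, Mazurek and Strada \cite[Theorem 17]{kms}, who asked for better estimates. We improve it for every $t$, and find the true order and constant for small $t$.

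\begin{thm}\label{thm:triad}
For all $t>0$ we have $G(t)\le\sigma(2t)<2t$ and
\[
\log\frac{\sinh t}{t}\le G(t)\le\log\frac{\sinh(t+G(t))}{t+G(t)}\le\frac{t^2}6\Big(1+\frac t2\Big)^2.
\]
In particular $G(t)=t^2/6+O(t^3)$ as $t\to0$.
\end{thm}

For example, if Koczkodaj's index is at most $1/3$, the bound of \cite{kms} allows the two methods to disagree on a ratio of scores by a factor $2.25$. Iterating the middle inequality of Theorem \ref{thm:triad} shows that the worst factor lies between $1.027$ and $1.033$.

Together, these theorems describe the passage from Perron Rank to HodgeRank with constants that do not depend on the number of items. The optimality statements concern all sizes at once. We do not determine the largest domain for a fixed $n$ or for skew-symmetric matrices alone, and we determine $G$ only to leading order.

\section{Proofs}

We use two normalizations throughout. First, $k\V_k(A)=\V_1(kA)$. Second, as in \cite{tran}, replacing $A$ by
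\begin{equation}\label{eqn:gauge}
[A_{ij}-s_i+s_j-c]
\end{equation}
conjugates $X^{(k)}$ by the diagonal matrix with entries $e^{ks_i}$ and multiplies it by $e^{-kc}$. Hence it subtracts $s$ from both $\V_k(A)$ and $H_0(A)$. In particular, if $\omega(A)\le L$ we may assume that all entries of $A$ lie in $[0,L]$.

\subsection{Proof of Theorem \ref{thm:main}}
Let $\mathcal C=\{w\in\C^n:\re(w_i\overline{w_j})\ge0\text{ for all }i,j\}$. The interior of $\mathcal C$ is given by the strict inequalities. We quote the following result of Dubois \cite[Theorem 1.1]{dubois}, which builds on \cite{rugh}. Suppose that $M$ is a complex matrix such that
\begin{equation}\label{eqn:dubois}
\re(\bar ad+\bar bc)>|ad-bc|
\end{equation}
for every quadruple $(a,b,c,d)=(M_{ij},M_{im},M_{lj},M_{lm})$, with repeated indices allowed. Then $M$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and $M$ has an algebraically simple eigenvalue that is strictly larger in modulus than all others.

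The entries of our matrices lie on an arc of a logarithmic spiral. The key step is to verify \eqref{eqn:dubois} on such an arc.

\begin{prop}\label{prop:arc}
If $z\in\Omega$, then \eqref{eqn:dubois} holds for all $a,b,c,d\in\{e^{zt}:0\le t\le1\}$.
\end{prop}

The proof shows that the critical quadruples are $(e^z,1,1,e^{(1-u)z})$, which explains the shape of \eqref{eqn:omega}. These have $b=c$, and for that reason they will also produce the branch points in part (c).

\begin{proof}[Proof of Proposition \ref{prop:arc}]
Condition \eqref{eqn:dubois} is unchanged by complex conjugation, and by multiplying $a,b,c,d$ by one nonzero number. The arc for $-z$ is $e^{-z}$ times the arc for $z$. So we may assume $z=x+\ii y$ with $x\ge0$ and $0\le y<\pi/2$.

Write $(a,b,c,d)=(e^{z\alpha},e^{z\beta},e^{z\gamma},e^{z\delta})$ with $\alpha,\beta,\gamma,\delta\in[0,1]$, and set
\[
s=\alpha+\delta-\beta-\gamma,\qquad u=|\alpha-\delta|,\qquad w=|\beta-\gamma|.
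\]
Exchanging the pairs $(a,d)$ and $(b,c)$ if necessary, we have $s\ge0$. Since $\alpha+\delta\le2-u$ and $\beta+\gamma\ge w$, we have $u+w\le2-s$. After division by $|bc|$, condition \eqref{eqn:dubois} reads
\[
F(u,w):=e^{xs}\cos(uy)+\cos(wy)>|e^{zs}-1|.
\]
Fix $s$. On $[0,1]^2$ the function $F$ is positive, concave and nonincreasing in each variable. Its minimum over $u+w\le2-s$ is therefore attained at an endpoint of the segment $u+w=2-s$. The endpoints are $(u_0,w_0)$ and $(w_0,u_0)$, where $u_0=\min(1,2-s)\ge w_0=\max(0,1-s)$. Since
\[
F(u_0,w_0)-F(w_0,u_0)=(e^{xs}-1)\big(\cos(u_0y)-\cos(w_0y)\big)\le0,
\]
it is enough to treat $(u,w)=(u_0,w_0)$. Squaring and dividing by $e^{xs}$, we must show
\begin{equation}\label{eqn:squared}
e^{xs}\sin^2(uy)+e^{-xs}\sin^2(wy)<2\cos(uy)\cos(wy)+2\cos(sy).
\end{equation}

If $s\ge1$, then $w=0$ and $s=2-u$. The right side of \eqref{eqn:squared} equals $4\cos y\cos((1-u)y)$, so \eqref{eqn:squared} is exactly \eqref{eqn:omega}.

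If $s<1$, then $u=1$ and $s=1-w$. The right side of \eqref{eqn:squared} equals $4\cos y\cos(wy)+2\sin y\sin(wy)$. As $e^{-xs}\sin^2(wy)\le\sin y\sin(wy)$, it suffices to prove
\[
e^{(1-w)x}\sin^2y<4\cos y\cos(wy)+\sin y\sin(wy)\qquad(0\le w\le1).
\]
The left side is convex in $w$ and the right side is concave, so only the endpoints need checking. At $w=0$ this is \eqref{eqn:omega} with $u=1$. At $w=1$ it says $0<4\cos^2y$.
\end{proof}

\begin{lem}\label{lem:disc}
The set $\Omega$ is open and star-shaped about $0$, it contains $\R$, and the distance from $0$ to its complement is $\rho$.
\end{lem}

\begin{proof}
Openness follows from the compactness of $[0,1]$. Condition \eqref{eqn:omega} holds when $y=0$, and it is preserved when $|x|$ or $|y|$ decreases. This gives the first assertions.

A point $z=\log(t^2+2\ii t)$ satisfies $e^x\sin^2y=4\cos y$, so it violates \eqref{eqn:omega} at $u=1$. Hence the distance is at most $\rho$. Taking $t=2/3$ gives
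\[
\rho^2\le\log^2(\sqrt{160}/9)+\arctan^23<7/4.
\]
Now let $z=x+\ii y$ be a nearest point of the complement. By symmetry we may take $x\ge0$ and $y>0$. Then $x^2+y^2<7/4$, so $y<\pi/2$. As $z\in\partial\Omega$, the weak form of \eqref{eqn:omega} holds for all $u$, with equality for some $u\in(0,1]$. Thus $\log(4\cos y)$ is the maximum over $(0,1]$ of
\[
\phi(u)=(2-u)x+2\log\sin(uy)-\log\cos((1-u)y).
\]
Because $\cos((1-u)y)\ge\sin y\sin(uy)$, we have
\[
\cot(uy)-\cot y=\frac{\sin((1-u)y)}{\sin y\sin(uy)}\ge\tan((1-u)y).
\]
Also $y\cot y\ge\cos y\ge1-y^2/2$. Therefore
\begin{align*}
\phi'(u)&=-x+2y\cot(uy)-y\tan((1-u)y)\\
&\ge-x+2y\cot y\ \ge\ 2-y^2-x\ >\ x^2-x+\tfrac14\ \ge\ 0.
\end{align*}
So the maximum is at $u=1$, and $e^x\sin^2y=4\cos y$. This means $e^z=t^2+2\ii t$ with $t=\frac12\im e^z>0$. Hence $|z|\ge\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) We may assume that $L=1$ and that the entries of $A$ lie in $[0,1]$. Let $k\in\Omega$. By Proposition \ref{prop:arc}, the result of Dubois applies to $M=X^{(k)}$. Let $\lambda$ be the dominant eigenvalue. It is nonzero, since $M$ preserves $\mathcal C\setminus\{0\}$ and so is not nilpotent.

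The powers $(M/\lambda)^m$ converge to a rank one projection $P$. Choose a coordinate vector $e_j\in\mathcal C$ with $v=Pe_j\ne0$. The set $\mathcal C$ is closed and invariant under complex scalars, so $v\in\mathcal C$. Then $v=Mv/\lambda$ lies in the interior of $\mathcal C$, that is, $\re(v_i/v_j)>0$ for all $i,j$.

Since $\lambda$ is simple and strictly dominant, it depends holomorphically on $k\in\Omega$, and so do the ratios $v_i/v_j$. The principal logarithms $g_{ij}(k)=\log(v_i/v_j)$ are thus holomorphic on $\Omega$, with
\begin{equation}\label{eqn:strip}
|\im g_{ij}|<\pi/2.
\end{equation}
They vanish at $k=0$, where $v$ is a multiple of $\1$. By continuity $g_{ij}=g_{i1}-g_{j1}$. For real $k$ the vector $v$ is a multiple of the Perron vector. Hence $(g_{i1}(k)/k)_i$ is the required extension. Differentiating
\[
g_{i1}(k)+\log\lambda(k)=\log\sum_j\exp\big(kA_{ij}+g_{j1}(k)\big)
\]
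at $k=0$ shows that $g_{i1}'(0)-\frac1n\sum_jA_{ij}$ does not depend on $i$. So the value at $0$ is $H_0(A)$.

(b) Keep the same normalization, noting that \eqref{eqn:gauge} does not change $H_m$ for $m\ge1$. By Lemma \ref{lem:disc}, $g_{ij}(k)=\sum_{m\ge1}c_mk^m$ for $|k|<\rho$. The coefficients are real, and $c_{m+1}=H_m(A)_i-H_m(A)_j$. For $R<\rho$, \eqref{eqn:strip} gives
\[
|c_m|R^m=\Big|\frac1\pi\int_0^{2\pi}\im g_{ij}(Re^{\ii\varphi})\sin(m\varphi)\,d\varphi\Big|\le\frac12\int_0^{2\pi}|\sin(m\varphi)|\,d\varphi=2.
\]
Let $R\to\rho$. The bound for general $L$ follows from $H_m(LA)=L^{m+1}H_m(A)$.

(c) Suppose that $\V_k(B)$ extends to $U$ for every $B$ with entries in $[0,1]$. The same then holds for the complex conjugate of $U$, because the Taylor coefficients are real. It also holds for $-U$, because $\V_k(\1\1^T-B)=-\V_{-k}(B)$. Being connected, $U$ meets $\partial\Omega$. So we may assume that it contains a point $z=x+\ii y\in\partial\Omega$ with $x\ge0$ and $y>0$. Since $e^x\sin^2y\le4\cos y$, we have $y<\pi/2$. Hence for some $u\in(0,1]$,
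\begin{equation}\label{eqn:boundary}
e^{(2-u)x}\sin^2(uy)=4\cos y\cos((1-u)y).
\end{equation}

Let $B$ be block diagonal, with an $n_1\times n_1$ block of entries $1$ and an $n_2\times n_2$ block of entries $1-u$. For real $k$, the Perron vector of $[\exp(kB_{ij})]$ is constant on each block. Scale it so that its values are $\mu$ and $1$. Then
\[
\lambda\mu=n_1e^k\mu+n_2,\qquad\lambda=n_1\mu+n_2e^{(1-u)k}.
\]
Put $r=\sqrt{n_1/n_2}$ and $\eta=r\mu$. Eliminating $\lambda$ gives
\[
\eta-\eta^{-1}=f_r(k):=re^k-r^{-1}e^{(1-u)k},\qquad\text{so}\qquad(\eta+\eta^{-1})^2=f_r(k)^2+4.
\]
By assumption, $\eta=r\exp\big(k(\V_k(B)_1-\V_k(B)_{n_1+n_2})\big)$ extends to a holomorphic function without zeros on $U$. The last identity persists on $U$, so $f_r^2+4$ has no simple zero there. This holds for every $r>0$ with $r^2$ rational.

Now let $a=e^z$ and $d=e^{(1-u)z}$. Both have positive real part. Put $r_0=\sqrt{\re d/\re a}$ and $\kappa=\sqrt{\re a\,\re d}$. Then $\re f_{r_0}(z)=0$, and by \eqref{eqn:boundary},
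\[
\im f_{r_0}(z)=\kappa\big(\tan y-\tan((1-u)y)\big)=\frac{e^{(2-u)x/2}\sin(uy)}{\sqrt{\cos y\cos((1-u)y)}}=2.
\]
Moreover $\re f_{r_0}'(z)=\kappa-(1-u)\kappa=u\kappa>0$. Thus $z$ is a simple zero of $f_{r_0}-2\ii$. By the implicit function theorem, $f_r-2\ii$ has a simple zero in $U$ for all $r$ near $r_0$. It is a simple zero of $f_r^2+4$, and choosing $r^2$ rational gives a contradiction. The claim about discs follows from Lemma \ref{lem:disc}.
\end{proof}

The $13\times13$ example above is the case $u=1$, $n_1=9$, $n_2=4$, where $f_r(k)=2\ii$ at $e^k=\frac49+\frac43\ii$.

\begin{proof}[Proof of Corollary \ref{cor:even}]
Skew-symmetry gives $X^{(-k)}=(X^{(k)})^T$. Hence
\[
\frac1{2k}\log(v/w)=\frac12\big(\V_k(A)+\V_{-k}(A)\big)=\sum_{m\ge0}k^{2m}H_{2m}(A).
\]
Along the segment from $0$ to $\ii k$ the Hadamard powers are Hermitian. Their dominant eigenvalue is real, nonzero and continuous, and it equals $n$ at $0$. So it is positive, and it is the largest eigenvalue. Thus $\zeta$ is a multiple of $\exp(\ii k\V_{\ii k}(A))$, and
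\[
\frac1k\arg\zeta=\re\V_{\ii k}(A)=\sum_{m\ge0}(-1)^mk^{2m}H_{2m}(A).
\]
Now sum the bounds of Theorem \ref{thm:main}(b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
By scaling we take $k=1$, and we write $\xi=\V_1(A)$. For a real vector $b$ of any length $N$, let
\[
J(b)=\log\Big(\frac1N\sum_je^{b_j}\Big)-\frac1N\sum_jb_j
\]
be its gap in Jensen's inequality. It is nonnegative, it is unchanged by adding a constant to $b$, and $|J(b)-J(b')|\le\|b-b'\|$. Specht's inequality \cite{specht} states that
\begin{equation}\label{eqn:specht}
J(b)\le\sigma(t)\qquad\text{if }\|b\|\le t.
\end{equation}
To see this, shift $b$ into $[0,t]^N$ and average the inequalities $e^{b_j}\le1-b_j/t+(b_j/t)e^t$. The next proposition expresses the error through these gaps. Write $A_{i\cdot}$ for the $i$-th row of $A$.

\begin{prop}\label{prop:gap}
Let $J_i=J(A_{i\cdot}+\xi)$. Then $\xi-H_0(A)=(J_i)_i$ modulo $\1$. In particular,
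\[
\|\xi-H_0(A)\|=\max_iJ_i-\min_iJ_i\le\max_iJ_i.
\]
Moreover, for all $j,m$,
\begin{equation}\label{eqn:ratio}
\xi_j-\xi_m\le\max_l(A_{jl}-A_{ml}).
\end{equation}
\end{prop}

\begin{proof}
The eigenvector equation is $\lambda e^{\xi_i}=\sum_le^{A_{il}+\xi_l}$. Taking logarithms,
\[
\xi_i+\log(\lambda/n)=J_i+H_0(A)_i+\frac1n\sum_l\xi_l.
\]
Dividing the equation for $j$ by the equation for $m$ gives \eqref{eqn:ratio}.
\end{proof}

All our extremal examples add two items to a large block whose Perron vector is known. The following lemma says that the new items barely disturb the block.

\begin{lem}\label{lem:two}
Let $A$ be an $(N+2)\times(N+2)$ matrix with entries in $[-C,C]$. Let $A'$ be its leading $N\times N$ block, and put $\beta=\V_1(A')$. Let $a,a'\in\R^N$ consist of the first $N$ entries of the last two rows of $A$. Then
\[
\|\V_1(A)-H_0(A)\|\ge J(a+\beta)-J(a'+\beta)-O(1/N),
\]
where the implied constant depends only on $C$.
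\end{lem}

\begin{proof}
Let $\xi'$ consist of the first $N$ coordinates of $\xi$. By \eqref{eqn:ratio}, $\|\xi\|\le2C$. So the last two terms make up a fraction $O(1/N)$ of each sum $\sum_le^{A_{il}+\xi_l}$. Hence the map $\Phi(b)_i=\log\sum_{l\le N}e^{A_{il}+b_l}$ on $\R^N$ satisfies $\|\Phi(\xi')-\xi'\|=O(1/N)$.

By Birkhoff's theorem \cite{birkhoff}, $\Phi$ contracts $\|\cdot\|$ by the factor $\tanh(\Delta(A')/4)\le\tanh C$. It fixes $\beta$ modulo $\1$. Therefore
\[
\|\xi'-\beta\|\le\frac{\|\Phi(\xi')-\xi'\|}{1-\tanh C}=O(1/N).
\]
Deleting two coordinates of $A_{i\cdot}+\xi$, which has norm at most $4C$, changes $J$ by $O(1/N)$. So $J_{N+1}=J(a+\beta)+O(1/N)$ and $J_{N+2}=J(a'+\beta)+O(1/N)$. Now apply Proposition \ref{prop:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $\omega(A)\le t$, assume that the entries of $A$ lie in $[0,t]$. Then $\|\xi\|\le t$ by \eqref{eqn:ratio}, so $\|A_{i\cdot}+\xi\|\le2t$ for every $i$. If instead $A$ is skew-symmetric with $\Delta(A)\le t$, then \eqref{eqn:ratio} gives
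\[
(A_{ij}+\xi_j)-(A_{im}+\xi_m)\le\max_l(A_{ij}+A_{jl}+A_{lm}+A_{mi})\le t,
\]
so $\|A_{i\cdot}+\xi\|\le t$. Both upper bounds now follow from \eqref{eqn:specht} and Proposition \ref{prop:gap}.

For the lower bounds, fix $p\in[0,1]$. Let $b\in\{0,t\}^N$ have $\lfloor pN\rfloor$ entries equal to $t$. We apply Lemma \ref{lem:two} and let $N\to\infty$.

For \eqref{eqn:general}, take $A'_{jl}=b_j$, so that $\beta=b$. Take $a=b$ and $a'=t\1-b$, and fill the last two columns with zeros. All entries lie in $[0,t]$, and
\[
J(a+\beta)-J(a'+\beta)=J(2b)\longrightarrow\log(1-p+pe^{2t})-2pt.
\]

For \eqref{eqn:skew}, take $A'=0$, so that $\beta=0$. Take $a=b$, $a'=0$ and $A_{N+1,N+2}=0$, and complete $A$ to a skew-symmetric matrix. Put $b_{N+2}=0$. The sum around a closed walk of length four is either $0$ or of the form $b_j-b_l$, so $\Delta(A)\le t$. Here
\[
J(a+\beta)-J(a'+\beta)=J(b)\longrightarrow\log(1-p+pe^t)-pt.
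\]
Maximizing over $p$ proves both equalities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:triad}}
The upper bound adapts Landau's observation that the scores of a tournament are majorized by those of a transitive one \cite{landau}. The lower bound uses the transitive tournament itself.

\begin{proof}[Proof of Theorem \ref{thm:triad}]
Let $A$ be skew-symmetric with $\tau(A)\le t$, and fix $i$. Apply \eqref{eqn:gauge} with $s_j=A_{ji}$ and $c=0$. This replaces $A_{jl}$ by $A_{ij}+A_{jl}+A_{li}$. It preserves skew-symmetry, $\tau(A)$, $J_i$ and $\xi-H_0(A)$. We may thus assume that row $i$ is zero and that all entries lie in $[-t,t]$. In particular $\omega(A)\le2t$. In fact \eqref{eqn:ratio} gives $\|A_{i\cdot}+\xi\|=\|\xi\|\le2t$, so $J_i\le\sigma(2t)$. As $i$ is arbitrary, Proposition \ref{prop:gap} yields
\[
G(t)\le\sigma(2t)\le t^2/2.
\]

Keep this normalization, so that $J_i=J(\xi)$, and choose the representative $\xi$ with $\sum_j\xi_j=0$. The vector $H_0(A)=A\1/n$ has sum zero, hence so does $\varepsilon=\xi-H_0(A)$. Also $\|\varepsilon\|\le G(t)$. Put $T=t+G(t)$. For any set $S$ of $m$ items, the terms with both indices in $S$ cancel, and
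\[
\sum_{j\in S}\xi_j=\frac1n\sum_{j\in S}\sum_{l\notin S}(A_{jl}+\varepsilon_j-\varepsilon_l)\le\frac{Tm(n-m)}n=\sum_{j=1}^m\frac{T(n+1-2j)}n.
\]
So $\xi$ is majorized by the vector with entries $T(n+1-2j)/n$. By Karamata's inequality for the convex function $\exp$,
\[
e^{J_i}=\frac1n\sum_je^{\xi_j}\le\frac1n\sum_je^{T(n+1-2j)/n}=\frac{\sinh T}{n\sinh(T/n)}\le\frac{\sinh T}T.
\]
Proposition \ref{prop:gap} gives $G(t)\le\log(\sinh T/T)$. This is at most $T^2/6$, and $T\le t+t^2/2$, which proves the upper bounds.

For the lower bound, let $A'_{jl}=t\sgn(l-j)$ and $\beta_j=t(N+1-2j)/N$ for $1\le j,l\le N$. For $l\ne j$,
\[
A'_{jl}-\beta_j+\beta_l=t-2tq/N,\qquad\text{where }q\in\{1,\dots,N-1\},\ \ q\equiv l-j\pmod N.
\]
Hence the matrix $[\exp(A'_{jl}-\beta_j+\beta_l)]$ is circulant and has constant row sums. It follows that $\beta=\V_1(A')$.

Add two items with $a=0$, $a'=-\beta$ and $A_{N+1,N+2}=0$, and complete $A$ to a skew-symmetric matrix. Up to sign, the sum around a triple of distinct items is
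\begin{itemize}
\item $t$, if the triple lies in $\{1,\dots,N\}$ or has the form $\{N+1,j,l\}$ with $j,l\le N$;
\item $t-2t(l-j)/N$, if it is $\{N+2,j,l\}$ with $j<l\le N$;
\item $\beta_j$, if it is $\{N+1,N+2,j\}$.
\end{itemize}
So $\tau(A)\le t$, and Lemma \ref{lem:two} gives
\[
G(t)\ge J(\beta)-O(1/N)=\log\frac{\sinh t}{N\sinh(t/N)}-O(1/N).
\]
Letting $N\to\infty$ gives $G(t)\ge\log(\sinh t/t)=t^2/6+O(t^4)$.
\end{proof}

\end{document}
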